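\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\ts}{\tilde{s}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\para}[1]{\smallskip\par\noindent{\bf #1.}}

\title{Locally Private $k$-Means in One Round: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

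\begin{document}
\maketitle

\begin{abstract}
\citet{CGKM21} showed that one round of communication in the local model of differential privacy (DP) suffices to approximate $k$-means with a ratio arbitrarily close to that of any non-private algorithm. We give a short proof of this theorem, with the same privacy, accuracy and running time guarantees. Earlier proofs invoke the dimension reduction theorem of Makarychev, Makarychev and Razenshteyn. Ours needs only two textbook tail bounds, and it uses no nets, coresets or optimal transport. The same argument covers the one-round shuffle model.
\end{abstract}

\section{Introduction}

In the local model of differential privacy, each of $n$ users randomizes her own data before an untrusted analyzer sees it. For $k$-means clustering, each user holds a point in the unit ball of $\R^d$, and the analyzer looks for $k$ centers of small total squared distance to the points. Privacy forces an additive error, so one asks for a \emph{$(\kappa,t)$-approximation}: a solution of cost at most $\kappa\cdot\opt+t$. \citet{Stemmer20} obtained a constant ratio with $t$ nearly proportional to $\sqrt n$ using several rounds, and asked whether one round is enough. \citet{CGKM21} showed that it is, even if the ratio has to be almost the best non-private one.

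We know three proofs of results of this form. The original one builds a tree from efficiently decodable lattice nets, prunes it with a data-dependent threshold, and extracts a coreset by an optimal transport argument. The concurrent proof of \citet{CJN22}, for $(\eps,\delta)$-DP, builds a proxy dataset from heavy grid points. \citet{DHS24} make the Mettu--Plaxton greedy algorithm private, boost its ratio through a bicriteria solution, and decompose the resulting clusters into predetermined sets.

All three cluster a random projection of the data to $O(\log k)$ dimensions and then lift the clustering back. The clustering found depends on the projection. They therefore rely on the theorem of \citet{MMR19} that the projection preserves the costs of \emph{all} partitions into $k$ parts at once, which is a substantial result in itself. Is this machinery needed?

\subsection{Our Contributions}

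We show that it is not, by giving an elementary proof of the theorem in full.

\begin{theorem}[\citealp{CGKM21}]\label{thm:local}
Let $\cA$ be a polynomial-time, possibly non-private, $\kappa$-approximation algorithm for $k$-means, and fix $\alpha>0$. Then some one-round $\eps$-DP protocol in the local model runs in time $\poly(n,d,k)$ and, with probability at least $0.9$, outputs a
\[
\bigl(\kappa(1+\alpha),\ k^{O_\alpha(1)}\sqrt{nd}\,\polylog(n)/\eps\bigr)\text{-approximation.}
\]
\end{theorem}

As in the original, $0<\eps\le O(1)$ and all parties have shared randomness. In our protocol each user sends one bit, and the polylogarithmic factor is $\log^{7/2}n$. Changing only the way sums are estimated gives the companion result.

\begin{theorem}[\citealp{CGKM21}]\label{thm:shuffle}
In the one-round shuffle model with $(\eps,\delta)$-DP, Theorem~\ref{thm:local} holds with additive error $k^{O_\alpha(1)}\sqrt d\,\polylog(nd/\delta)/\eps$ and running time $\poly(n,d,k,\log(1/\delta))$.
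\end{theorem}

We use the projection only to \emph{group} the points, by the leaves of a quadtree. The algorithm $\cA$ is run in the \emph{original} space, on the noisy means of the groups. The analysis has three steps.
\begin{itemize}[nosep]
\item If a fixed number of the heaviest cubes are split at each level, the leaves are small on average (Lemma~\ref{lem:leaves}).
\item Hence \emph{some} assignment of whole groups to the optimal centers is nearly optimal (Lemma~\ref{lem:proj}). These centers are fixed before the projection is drawn, so for each point a union bound over $k$ vectors is enough, together with one over the pairs of centers.
\item Running $\cA$ on the means loses only a factor $\kappa$ against any such assignment (Lemma~\ref{lem:means}). Noise is easy to handle here: once the counts are biased upward, a noisy mean is the exact mean of its group together with a few dummy points.
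\end{itemize}
The three lemmas have short, direct proofs, and they replace both the low-dimensional analysis of the earlier papers and the theorem of \citet{MMR19}.

\para{Relation to earlier ideas}
Several ingredients are borrowed. Keeping a fixed number of cubes per level is the rule of \citet{IP11}, used with privacy by \citet{Heatmaps}; \citet{CJN22} similarly take a fixed number of grid points per scale. Charging cells according to whether they are near or far from the centers is standard \citep[e.g.,][]{FS05,CGKM21}. \citet{CGKM21} cluster noisy means in the original space in their experiments, without analysis, and \citet{AACH26} analyze a summary by noisy means in a dynamic algorithm with ratio close to $4\kappa+1$. Lemma~\ref{lem:proj} is in the spirit of the nearest-neighbor-preserving embeddings of \citet{IN07}, and uses the distances between optimal centers as do \citet{CEMMP15}. For online $k$-means, \citet{GLWZ26} also separate a low-dimensional assignment rule from the cost in the original space; their bound has an additive term linear in the number of points, which we cannot afford. Our local sum estimator combines those of \citet{BNST20} and \citet{DJW13}, as does the original. Our contribution is the short route to the theorem through the three lemmas.

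\para{Organization}
Section~\ref{sec:prelim} fixes notation and tools. Section~\ref{sec:tree} gives the decoder and bounds the size of its leaves. Section~\ref{sec:high} returns to $\R^d$ and proves Theorem~\ref{thm:local}, and Section~\ref{sec:conc} concludes. The shuffle model is treated in Appendix~\ref{app:shuffle}.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean, $\B^d$ is the closed unit ball of $\R^d$, and $[T]=\{1,\dots,T\}$. We assume $n\ge2$. When $k=1$, the expression $k^{O_\alpha(1)}$ is to be read as $O_\alpha(1)$.

\subsection{$k$-Means}

For a multiset $Y$ and a set $C$ of centers, let $\cost_Y(C)=\sum_{y\in Y}\min_{c\in C}\|y-c\|^2$. The input is a multiset $X=\{x_1,\dots,x_n\}\subseteq\B^d$. We fix an optimal set $C^*$ of at most $k$ centers and put $\opt=\cost_X(C^*)$. We may take $C^*\subseteq\B^d$, since moving a center to the nearest point of the ball increases no distance to $X$.

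We regard $\kappa\ge1$ as a constant; otherwise replace $\cA$ by a constant-factor algorithm \citep[e.g.,][]{ANSW20}. We also treat $\cA$ as always succeeding. If it is randomized, take the best of several runs, so that it fails with probability at most $0.01$; our bounds leave room for this.

Expanding the square shows that a multiset $P$ with mean $\mu$ satisfies
\begin{equation}\label{eq:var}
\sum_{x\in P}\|x-c\|^2=\sum_{x\in P}\|x-\mu\|^2+|P|\cdot\|\mu-c\|^2\qquad\text{for all }c\in\R^d.
\end{equation}

\subsection{Tail Bounds}

We use concentration of the norm and Hoeffding's inequality for subgaussian variables. See \citet{Vershynin18}: Proposition~2.6.1 and Theorem~3.1.1 give (a), and Theorem~2.6.2 and Lemma~2.6.8 give (b).

\begin{fact}\label{fact:tails}
There is an absolute constant $\theta>0$ such that the following hold for all $t\ge0$.
\begin{enumerate}[label=(\alph*),nosep]
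\item If $G\in\R^{m\times d}$ has independent uniform $\pm1/\sqrt m$ entries and $v$ is a unit vector, then $\Pr[\,|\|Gv\|-1|\ge t\,]\le2e^{-\theta mt^2}$.
\item If $Z_1,\dots,Z_n$ are independent and each $|Z_i|$ is distributed as the absolute value of a standard Gaussian, then $\Pr[\,|\sum_i(Z_i-\E Z_i)|\ge t\,]\le2e^{-\theta t^2/n}$.
\end{enumerate}
\end{fact}

\subsection{Privacy Model}

A randomized map $M$ is \emph{$(\eps,\delta)$-DP} if $\Pr[M(X)\in S]\le e^\eps\Pr[M(X')\in S]+\delta$ for all events $S$ and all inputs $X,X'$ that differ in one user's point; \emph{$\eps$-DP} means $\delta=0$. In a one-round \emph{local} protocol, each user computes a message from her point, the shared randomness and her private coins. The list of messages must be DP for every value of the shared randomness. A decoder then computes the output from the messages and the shared randomness.

\section{Quadtrees}\label{sec:tree}

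\subsection{Description and Notation}

We may assume $\alpha\le1$. Set
\[
\gamma=\frac1{\lceil100/\alpha\rceil},\qquad
m=\Bigl\lceil\frac{100(1+\ln(2k^2))}{\theta\gamma^2}\Bigr\rceil,\qquad
K=k\Bigl(\frac{10}\gamma\Bigr)^m,\qquad
T=\bigl\lceil\log_2(2\sqrt{nd})\bigr\rceil.
\]
Both $2^m$ and $K$ are $k^{O_\alpha(1)}$. Let $G$ be a shared random matrix as in Fact~\ref{fact:tails}(a). It always maps $\B^d$ into the \emph{root cube} $[-\sqrt{d/m},\sqrt{d/m}]^m$, which has level $0$. Halving all sides partitions a cube of level $\ell$ into $2^m$ \emph{children} of level $\ell+1$, with boundaries assigned by a fixed rule. A cube of level $\ell$ has diameter $2^{1-\ell}\sqrt d$, which is at most $1/\sqrt n$ for $\ell=T$.

Let $\cQ$ be the set of cubes of levels $1,\dots,T$. We name them by distinct strings of $mT+1$ bits. For $Q\in\cQ$, let $X_Q$ be the multiset of inputs $x_i$ with $Gx_i\in Q$. Let $n_Q$ be its size and $s_Q\in\R^d$ its sum.

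\begin{definition}[Accurate Oracle]\label{def:oracle}
An \emph{$\eta$-accurate oracle} provides, for every $Q\in\cQ$, an integer $w_Q>n_Q$ and a vector $\ts_Q\in\R^d$ such that
\[
\|\ts_Q-s_Q\|\ \le\ w_Q-n_Q\ \le\ \eta .
\]
\end{definition}

Ordinary estimates give such an oracle. If $\tilde n_Q$ and $\ts_Q$ are within a known distance $\eta_0>0$ of $n_Q$ and $s_Q$ for all $Q$, then we can take
\begin{equation}\label{eq:bias}
w_Q=\lceil\tilde n_Q+2\eta_0\rceil,\qquad\eta=3\eta_0+1 .
\end{equation}

\subsection{Building the Tree}

Algorithm~\ref{alg:dec} is the entire decoder.

\begin{algorithm}[ht]
\caption{Decoder for $k$-means.}\label{alg:dec}
\textbf{Oracle access:} $(w_Q,\ts_Q)$ for $Q\in\cQ$.
\begin{enumerate}[nosep]
\item Split the root cube into its children.
\item For $\ell=1,\dots,T-1$: among the level-$\ell$ cubes just created, split the $2KT$ with the largest $w_Q$ (all of them, if there are fewer).
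\item Call a cube a \emph{leaf} if it was created and not split. Let $Y\subseteq\R^d$ be the multiset with $w_Q$ copies of $y_Q=\ts_Q/w_Q$ for each leaf $Q$.
\item Return $\cA(Y)$.
\end{enumerate}
\end{algorithm}

The algorithm creates at most $N=2^{m+1}KT^2$ cubes, and its leaves partition the root cube. Let $\rho_i$ be the minimum of $1$ and the diameter of the leaf containing $Gx_i$.

\begin{lemma}[Small Leaves]\label{lem:leaves}
If the oracle is $\eta$-accurate, then every nonempty set $Z\subseteq\R^m$ of at most $k$ points satisfies
\[
\sum_i\rho_i^2\le2\gamma^2\cost_{GX}(Z)+\eta KT+1 .
\]
\end{lemma}

\begin{proof}
Write $\Phi=\cost_{GX}(Z)$. Call a cube of diameter $r$ \emph{near} if it has a point within distance $r/\gamma$ of $Z$, and \emph{far} otherwise.

A ball of radius $R$ in $\R^m$ has volume at most $(5R/\sqrt m)^m$. Indeed, for $R=\sqrt m$ the volume is at most $e^{m/2}\int e^{-\|y\|^2/2}\,dy=(2\pi e)^{m/2}$. A near cube has volume $(r/\sqrt m)^m$ and lies in a ball of radius $2r/\gamma$ around a point of $Z$. So each level has at most $k(10/\gamma)^m=K$ near cubes.

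The points in leaves of level $T$ contribute at most $1$ to $\sum_i\rho_i^2$. The points in far leaves contribute at most $\gamma^2\Phi$, because each such $Gx_i$ is at distance at least $\rho_i/\gamma$ from $Z$.

There remain at most $KT$ near leaves of levels below $T$. Let $Q$ be one, of diameter $r$. As $Q$ was not split, $2KT$ cubes $Q'$ of its level satisfy $w_{Q'}\ge w_Q$, and hence $n_{Q'}\ge n_Q-\eta$. These cubes are disjoint and at least $KT$ of them are far, so
\[
\Phi\ge KT\cdot\max\{n_Q-\eta,0\}\cdot r^2/\gamma^2 .
\]
The points in $Q$ thus contribute $n_Q\min\{1,r^2\}\le\eta+\gamma^2\Phi/(KT)$. Summing over these leaves gives the remaining $\eta KT+\gamma^2\Phi$.
\end{proof}

\section{From Leaves to Centers in High Dimension}\label{sec:high}

Suppose that we know only a point $z_i$ close to $Gx_i$, and assign $x_i$ to the optimal center whose image is closest to $z_i$. The next lemma says that this costs little. For $z\in\R^m$, let $\sigma(z)$ be a center $c\in C^*$ minimizing $\|z-Gc\|$. The map $\sigma$ is used only in the analysis.

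\begin{lemma}[Assignment]\label{lem:proj}
With probability at least $0.98$ over $G$, we have $\cost_{GX}(GC^*)\le4\opt$ and, simultaneously for all $z_1,\dots,z_n\in\R^m$,
\[
\Bigl(\sum_i\|x_i-\sigma(z_i)\|^2\Bigr)^{1/2}\le(1+12\gamma)\sqrt{\opt}+4\Bigl(\sum_i\min\{1,\|z_i-Gx_i\|^2\}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
The \emph{distortion} of a finite set of vectors is the least $\lambda\ge0$ such that $|\|Gv\|-\|v\||\le\lambda\|v\|$ for all its members $v$. For a fixed set of at most $k^2$ vectors, Fact~\ref{fact:tails}(a) and a union bound give
\[
\E\lambda^2\le\int_0^\infty\min\{1,2k^2e^{-\theta mu}\}\,du=\frac{1+\ln(2k^2)}{\theta m}\le\frac{\gamma^2}{100}.
\]
Let $\lambda_0$ be the distortion of $\{c-c':c,c'\in C^*\}$ and $\lambda_i$ that of $\{x_i-c:c\in C^*\}$. Let $a_i$ be the distance from $x_i$ to $C^*$, so that $\sum_ia_i^2=\opt$. By two applications of Markov's inequality, with probability at least $0.98$,
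\begin{equation}\label{eq:good}
\lambda_0\le\frac12\qquad\text{and}\qquad\sum_i\lambda_i^2a_i^2\le\gamma^2\opt .
\end{equation}
Assume \eqref{eq:good}. Then $\cost_{GX}(GC^*)\le\sum_i(1+\lambda_i)^2a_i^2\le(2+2\gamma^2)\opt\le4\opt$.

Now fix $i$. Let $c\in C^*$ be closest to $x_i$, let $c'=\sigma(z_i)$, and let $r=\|z_i-Gx_i\|$. By the choice of $c'$,
\[
\|G(x_i-c')\|\le r+\|z_i-Gc'\|\le r+\|z_i-Gc\|\le(1+\lambda_i)a_i+2r .
\]
If $\lambda_i\le1/2$, dividing by $1-\lambda_i$ gives $\|x_i-c'\|\le(1+4\lambda_i)a_i+4r$. If $\lambda_i>1/2$, we use $\lambda_0\le1/2$ instead:
\begin{align*}
\|x_i-c'\|\le a_i+2\|G(c-c')\|&\le a_i+2\|G(x_i-c)\|+2\|G(x_i-c')\|\\
&\le(5+4\lambda_i)a_i+4r .
\end{align*}
In both cases $\|x_i-c'\|\le a_i+12\lambda_ia_i+4r$. Since $\|x_i-c'\|\le2$, this stays true with $\min\{1,r\}$ in place of $r$. The triangle inequality in $\R^n$ and \eqref{eq:good} finish the proof.
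\end{proof}

Next, the decoder competes with every clustering that keeps each leaf whole.

\begin{lemma}[Noisy Means]\label{lem:means}
Suppose the oracle is $\eta$-accurate, and choose any $c_Q\in C^*$ for each leaf $Q$. Then the output $C$ of Algorithm~\ref{alg:dec} satisfies
\[
\cost_X(C)\le\kappa\Bigl(\sum_{\text{leaves }Q}\ \sum_{x\in X_Q}\|x-c_Q\|^2+4\eta N\Bigr).
\]
\end{lemma}

\begin{proof}
For each leaf $Q$, form $X_Q^+$ by adding to $X_Q$ exactly $w_Q-n_Q$ copies of the dummy point $(\ts_Q-s_Q)/(w_Q-n_Q)$. By Definition~\ref{def:oracle}, there are at most $\eta N$ dummy points in all, and they lie in $\B^d$. The multiset $X_Q^+$ has size $w_Q$ and mean exactly $y_Q$.

Let $V=\sum_Q\sum_{x\in X_Q^+}\|x-y_Q\|^2\ge0$. Sending all of $X_Q^+$ to the center of $C$ closest to $y_Q$ and applying \eqref{eq:var} gives $\cost_X(C)\le V+\cost_Y(C)$. By the guarantee of $\cA$, and \eqref{eq:var} again,
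\[
V+\cost_Y(C)\le\kappa\Bigl(V+\sum_Qw_Q\|y_Q-c_Q\|^2\Bigr)=\kappa\sum_Q\sum_{x\in X_Q^+}\|x-c_Q\|^2 .
\]
Each dummy point contributes at most $4$ to the last double sum.
\end{proof}

Together, the three lemmas give a guarantee that does not depend on the privacy model.

\begin{theorem}\label{thm:generic}
Suppose that, for every $G$, the oracle is $\eta$-accurate with probability at least $0.99$. Then, with probability at least $0.97$, Algorithm~\ref{alg:dec} outputs a $(\kappa(1+\alpha),\,k^{O_\alpha(1)}T^2\eta)$-approximation. It can be implemented with at most $N$ oracle queries and $\poly(n,d,N,\eta)$ further time.
\end{theorem}

\begin{proof}
Assume that the oracle is accurate and that the event of Lemma~\ref{lem:proj} holds. Put $E=\eta KT+1$. Lemma~\ref{lem:leaves} with $Z=GC^*$ gives $\sum_i\rho_i^2\le8\gamma^2\opt+E$, so $(\sum_i\rho_i^2)^{1/2}\le3\gamma\sqrt{\opt}+\sqrt E$.

Let $z_Q$ be the midpoint of the leaf $Q$ and let $c_Q=\sigma(z_Q)$. Apply Lemma~\ref{lem:proj} with $z_i=z_Q$ whenever $Gx_i\in Q$. Since $\min\{1,\|z_i-Gx_i\|\}\le\rho_i$, we get
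\begin{align*}
\sum_Q\sum_{x\in X_Q}\|x-c_Q\|^2
&\le\bigl((1+24\gamma)\sqrt{\opt}+4\sqrt E\bigr)^2\\
&\le(1+\gamma)(1+24\gamma)^2\opt+16(1+1/\gamma)E .
\end{align*}
Here $(1+\gamma)(1+24\gamma)^2\le e^{49\gamma}\le e^{\alpha/2}\le1+\alpha$. By Lemma~\ref{lem:means},
\[
\cost_X(C)\le\kappa(1+\alpha)\opt+\kappa\,(32E/\gamma+4\eta N).
\]
The last term is at most $k^{O_\alpha(1)}T^2\eta$, because $\eta\ge1$.

An accurate oracle always has $\max\{1,\|\ts_Q\|\}\le w_Q\le n+\eta$. If an answer violates this, we stop and output arbitrary centers. Thus $\cA$ is only ever run on at most $N(n+\eta)$ points of $\B^d$, and the time bound follows.
\end{proof}

\subsection{The Protocol for Local DP}

It remains to supply the oracle.

\begin{lemma}[Local Oracle]\label{lem:oracle}
For every $G$, there is a one-round $\eps$-DP local protocol, with one bit per user, whose oracle is $O(\sqrt{ndmT^3}/\eps)$-accurate with probability at least $0.99$. Encoding a point and answering a query each take time $\poly(n,d,m)$.
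\end{lemma}

\begin{proof}
Let $v_i=(1,x_i,\sqrt{1-\|x_i\|^2})\in\R^{d+2}$, a vector of norm $\sqrt2$. For each user $i$, the shared randomness contains three independent objects:
\begin{itemize}[nosep]
\item a uniform level $\ell_i\in[T]$;
\item a standard Gaussian vector $g_i\in\R^{d+2}$;
\item a uniform string $u_i\in\{0,1\}^{mT+1}$, which defines the signs $h_i(Q)=(-1)^{\langle u_i,\mathrm{name}(Q)\rangle}$.
\end{itemize}
The user finds the level-$\ell_i$ cube $Q_i$ containing $Gx_i$. She privately draws $\xi_i\in\{\pm1\}$ with $\Pr[\xi_i=1]=e^\eps/(1+e^\eps)$ and sends
\[
b_i=\xi_i\cdot h_i(Q_i)\cdot\sgn\langle g_i,v_i\rangle ,
\]
where $\sgn0=1$. For every input and every value of the shared randomness, each value of $b_i$ has probability $1/(1+e^\eps)$ or $e^\eps/(1+e^\eps)$. So the protocol is $\eps$-DP.

Let $\tau=\E\xi_i=(e^\eps-1)/(e^\eps+1)=\Theta(\eps)$. The expectation $\E[h_i(Q)h_i(Q')]$ is $1$ if $Q=Q'$ and $0$ otherwise. By rotational symmetry, $\E[g_i\sgn\langle g_i,v_i\rangle]=\sqrt{2/\pi}\,v_i/\|v_i\|=v_i/\sqrt\pi$. Hence $\E[b_ih_i(Q)g_i]=\tau\Pr[Q_i=Q]\,v_i/\sqrt\pi$, where $\Pr[Q_i=Q]$ is $1/T$ if $Gx_i\in Q$ and $0$ otherwise. It follows that the first $d+1$ coordinates of
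\[
\frac{T\sqrt\pi}{\tau}\sum_{i=1}^nb_i\,h_i(Q)\,g_i
\]
form an unbiased estimate $(\tilde n_Q,\ts_Q)$ of $(n_Q,s_Q)$.

The $n$ summands are independent, and each of their coordinates equals a standard Gaussian up to sign. Apply Fact~\ref{fact:tails}(b) and a union bound over the $(d+1)|\cQ|=2^{O(mT)}$ pairs of a coordinate and a cube. With probability at least $0.99$, every coordinate of every estimate has error $O(T\sqrt{nmT}/\eps)$. Now use \eqref{eq:bias} with $\eta_0=O(\sqrt{ndmT^3}/\eps)$.
\end{proof}

The union bound covers all of $\cQ$, so it does not matter that the decoder chooses its queries adaptively.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
If $d>n$ or $\eps<1/n$, a center at the origin already has cost at most $n=O(\sqrt{nd}/\eps)$. Otherwise $T=O(\log n)$, and we run Algorithm~\ref{alg:dec} with the oracle of Lemma~\ref{lem:oracle}. This protocol has one round and is $\eps$-DP. By Theorem~\ref{thm:generic}, with probability at least $0.9$ it achieves ratio $\kappa(1+\alpha)$ and additive error
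\[
k^{O_\alpha(1)}\,T^2\sqrt{ndmT^3}/\eps=k^{O_\alpha(1)}\sqrt{nd}\,(\log n)^{7/2}/\eps .
\]
For fixed $\alpha$, both $N$ and $\eta$ are $\poly(n,d,k)$, and therefore so is the running time.
\end{proof}

\section{Conclusions and Open Questions}\label{sec:conc}

Once the final clustering is computed in the original space, the projection has to preserve only one solution, and elementary estimates suffice. The proof does not address the questions of \citet{CGKM21} on private randomness and on $k$-median: all users need the same matrix $G$, and Lemma~\ref{lem:means} rests on the identity \eqref{eq:var}, which is special to squared distances. Our exponent of $k$ is $O(\alpha^{-2}\log(2/\alpha))$ and comes from counting cubes. Can another way of forming the groups make it independent of $\alpha$?

\begin{thebibliography}{99}

\bibitem[Ahmadian et~al.(2020)]{ANSW20}
S.~Ahmadian, A.~Norouzi-Fard, O.~Svensson, and J.~Ward.
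Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms.
\emph{SIAM J. Comput.}, 49(4), 2020.

\bibitem[Andersson et~al.(2026)]{AACH26}
J.~D. Andersson, B.~Aryanfard, A.~Chaturvedi, and M.~Henzinger.
Differentially private fully-dynamic $(k,z)$-clustering with near-optimal additive error.
arXiv:2612.43976.

\bibitem[Bassily et~al.(2020)]{BNST20}
R.~Bassily, K.~Nissim, U.~Stemmer, and A.~Thakurta.
Practical locally private heavy hitters.
\emph{JMLR}, 21, 2020.

\bibitem[Chang et~al.(2021)]{CGKM21}
A.~Chang, B.~Ghazi, R.~Kumar, and P.~Manurangsi.
Locally private $k$-means in one round.
In \emph{ICML}, 2021. arXiv:2104.09734.

\bibitem[Chaturvedi et~al.(2022)]{CJN22}
A.~Chaturvedi, M.~Jones, and H.~L. Nguyen.
Locally private $k$-means clustering with constant multiplicative approximation and near-optimal additive error.
In \emph{AAAI}, 2022. arXiv:2105.15007.

\bibitem[Cheu et~al.(2022)]{CJMP22}
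A.~Cheu, M.~Joseph, J.~Mao, and B.~Peng.
Shuffle private stochastic convex optimization.
In \emph{ICLR}, 2022. arXiv:2106.09805.

\bibitem[Cohen et~al.(2015)]{CEMMP15}
M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu.
Dimensionality reduction for $k$-means clustering and low rank approximation.
In \emph{STOC}, 2015.

\bibitem[Duchi et~al.(2013)]{DJW13}
J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright.
Local privacy and statistical minimax rates.
In \emph{FOCS}, 2013.

\bibitem[Dupr\'e~la Tour et~al.(2024)]{DHS24}
M.~Dupr\'e~la Tour, M.~Henzinger, and D.~Saulpic.
Making old things new: A unified algorithm for differentially private clustering.
In \emph{ICML}, 2024. arXiv:2406.11649.

\bibitem[Frahling and Sohler(2005)]{FS05}
G.~Frahling and C.~Sohler.
Coresets in dynamic geometric data streams.
In \emph{STOC}, 2005.

\bibitem[Ghazi et~al.(2023)]{Heatmaps}
B.~Ghazi, J.~He, K.~Kohlhoff, R.~Kumar, P.~Manurangsi, V.~Navalpakkam, and N.~Valliappan.
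Differentially private heatmaps.
In \emph{AAAI}, 2023. arXiv:2211.13454.

\bibitem[Gogate et~al.(2026)]{GLWZ26}
N.~Gogate, A.~Lu, D.~P. Woodruff, and S.~Zhou.
Online geometric optimization via projection, hierarchical discretization, and convex relaxation.
arXiv:2611.39216.

\bibitem[Indyk and Naor(2007)]{IN07}
P.~Indyk and A.~Naor.
Nearest-neighbor-preserving embeddings.
\emph{ACM Trans. Algorithms}, 3(3), 2007.

\bibitem[Indyk and Price(2011)]{IP11}
P.~Indyk and E.~Price.
$K$-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance.
In \emph{STOC}, 2011.

\bibitem[Makarychev et~al.(2019)]{MMR19}
K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn.
Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering.
In \emph{STOC}, 2019.

\bibitem[Stemmer(2020)]{Stemmer20}
U.~Stemmer.
Locally private $k$-means clustering.
In \emph{SODA}, 2020.

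\bibitem[Vershynin(2018)]{Vershynin18}
R.~Vershynin.
\emph{High-Dimensional Probability}, first edition.
Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{The Protocol for Shuffle DP}\label{app:shuffle}

In the shuffle model a user may send several messages, and only the randomly permuted list of all messages has to be DP. We use the following summation protocol, which plays no part in Theorem~\ref{thm:local}.

\begin{fact}[{\citealp[Lemma~3.1 and Theorem~3.2]{CJMP22}}]\label{fact:shuffle}
For $0<\eps\le15$ and $0<\delta<1/2$, there is a one-round $(\eps,\delta)$-DP shuffle protocol that estimates the sum of $n$ vectors in $\B^D$ without bias, with variance $O(\log^2(D/\delta)/\eps^2)$ in each coordinate. It runs in time $\poly(n,D,1/\eps,\log(1/\delta))$.
\end{fact}

Their protocol applies the scalar protocol of their Lemma~3.1, with the same parameters, to each coordinate. Their Theorem~3.2 records the sum of the $D$ resulting variance bounds.

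\begin{proof}[Proof of Theorem~\ref{thm:shuffle}]
As before, we may assume $\eps\ge1/n$. Let $B$ be the least power of two that is at least $10nT$. Let $H:\cQ\to[B]$ be a shared, uniformly random $\mathbb F_2$-linear hash of the names, so two distinct cubes collide with probability $1/B$.

User $i$ starts from the zero vector with $B$ blocks of length $d+1$. She adds $(1,x_i)$ to block $H(Q)$ for each of the $T$ cubes $Q\in\cQ$ containing $Gx_i$. The result has dimension $D=B(d+1)$ and norm at most $2T$. After scaling by $1/(2T)$, sum these vectors using Fact~\ref{fact:shuffle} with parameters $(\eps/R,\delta/R)$, and undo the scaling. Here $R$ is a sufficiently large constant multiple of $mT$. Run $R$ independent copies in parallel, each with its own hash and its own message label. By composition, the whole protocol is $(\eps,\delta)$-DP.

Fix a cube $Q$, a coordinate of $(n_Q,s_Q)$, and one copy. At most $nT$ cubes contain a projected input. So with probability at least $0.9$, none of them other than $Q$ hashes to $H(Q)$, and then block $H(Q)$ of the true sum is $(n_Q,s_Q)$. By Chebyshev's inequality, this copy estimates the chosen coordinate within $O(TR\log(DR/\delta)/\eps)$ with probability at least $0.8$. By a Chernoff bound, the median of the $R$ estimates does so with probability $1-e^{-\Omega(R)}$.

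A union bound over the $2^{O(mT)}$ pairs of a cube and a coordinate, followed by \eqref{eq:bias}, gives with probability at least $0.99$ an $\eta$-accurate oracle with
\[
\eta=O\bigl(\sqrt d\,mT^2\log(DR/\delta)/\eps\bigr).
\]
Since $T=O(\log(nd))$, Theorem~\ref{thm:generic} yields the stated error and running time.
\end{proof}

\end{document}
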